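# A Short Proof of the Convergence Rate of a Branching Particle Filter for the Micromovement of Asset Price

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xiong and Zeng introduced a branching particle approximation to a filtering model with counting process observations. Their three main theorems give the rate $n^{-1/2}$ for the unnormalized filter at a fixed time, and for the unnormalized and normalized filters uniformly on a finite time interval. We derive all three from one telescoping inequality and Doob's inequality. The constants are explicit and do not depend on the branching step. We assume a diffusion signal with Lipschitz coefficients and positive, bounded, measurable intensities. We also state two conditions that the original statements omit and that cannot be dropped: an initial mean square error of order $n^{-1}$, and a bound on the test functions defining the distance. We do not prove a central limit theorem, and we show by an example that the one in their manuscript is incorrect as stated.

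2020 *Mathematics Subject Classification.* Primary: 60G35; Secondary: 65C35, 60G55, 93E11.

Key Words: Particle filters, branching, counting process, mean square error, ultra-high frequency data.

## 1 Introduction

Transaction prices arrive at random times, lie on a grid of ticks and carry trading noise. The filtering micromovement (FM) model of Zeng [12] describes them by one counting process for each price level, with intensities driven by an unobserved value process. Estimating that value from the trades is a nonlinear filtering problem.

Branching particle systems are a standard numerical method for such problems. See [4], [5] and [6] for Brownian observations, and [8] for observations at discrete times. Xiong and Zeng [11] constructed one for the FM model, with $n$ initial particles and a branching every $\delta$ units of time. Their main results, Theorems 1–3 of [11], bound its error by a multiple of $n^{-1/2}$ as $\delta\to0$.

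The difficulty is that the number of branchings grows like $1/\delta$, and general variance bounds such as [10, Theorem 2.3] grow with this number. The proof in [11] uses a backward SPDE, a gradient estimate for its solution, a duality identity, Itô expansions of the branching variance, and negative moments of the likelihood.

In this paper, we prove the three theorems without these tools, under Assumptions 1–4 below. We fix the observed path and rescale the weights so that they are at most one. The rescaled system then loses mass on average, and *the variance caused by a branching is at most $2/n$ times the mass lost in that step*. Only one unit of mass is available, so the number of steps does not matter. The maximum over time is then handled by Doob's inequality, and the denominator of the normalized filter cancels against the change of measure.

Several ingredients are known. Fixing the observations and testing the particles against backward Feynman–Kac functions is the standard martingale method [7], [10], and it is the elementary counterpart of the duality in [5], [6] and [11]. The closest earlier argument is the $L^2$ estimate for Fleming–Viot systems of Villemonais [9], in the form given by Cérou, Delyon, Guyader and Rousset [2, Proposition 3.13]. The idea of obtaining a universal constant from the loss of mass is found there. That estimate concerns a different particle system and is proved by stochastic calculus with jumps. Resampling schemes that remain stable as $\delta\to0$, for a fixed number of particles, are studied in [3]. Our contribution is a one-step inequality, (8) below, for the branching rule of [11], together with the short passage to the uniform bounds. No result about particle systems is used in the proofs.

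Section 2 describes the model. Section 3 defines the particle system and states the theorems. Section 4 treats a fixed time, and Section 5 treats the maximum over time. Section 6 discusses the exact rate, the two added conditions and the central limit theorem of [11]. Section 7 concludes.

We write $\langle\nu,f\rangle=\int f\,d\nu$, and $\|f\|$ for the supremum norm.

## 2 The Model and the Filters

### 2.1 The Filtering Micromovement Model

Fix a horizon $T$. The signal is the value process $X$, whose initial distribution $\pi_0$ is arbitrary.

**Assumption 1** *$dX_t=\mu(X_t)dt+\sigma(X_t)dB_t$, where $B$ is a Brownian motion and $\mu,\sigma$ are Lipschitz.*

Let $S_t$ be the transition semigroup of $X$, and let $Lf=\frac12\sigma^2f''+\mu f'$. We use only path continuity, the Markov property and Dynkin's formula
$$
S_tf=f+\int_0^tS_rLf\,dr\qquad(f\in C^2,\ f\text{ and }Lf\text{ bounded}).\tag{1}
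$$

The observation is $Y=(Y_1,\dots,Y_w)$, where $Y_k$ counts the trades at the $k$th price level. Under the physical measure $P$, and given $X$, the $Y_k$ are independent Poisson processes with intensities $\lambda_k(X_t,t)$.

**Assumption 2** *The $\lambda_k$ are positive Borel functions, and $a=\sum_k\lambda_k\le K$ for a constant $K\ge1$.*

Both assumptions follow from Assumptions 1–5 of [11].

### 2.2 The Filters

Under the reference measure $Q$, the signal has the same law, and the $Y_k$ are unit Poisson processes, independent of each other and of $X$. We write $\mathbb E$ and $\|\cdot\|_2$ for the expectation and the $L^2$ norm under $Q$. For a continuous path $x$, put
$$
M_{s,t}(x)=\exp\Big(\int_s^t\big(w-a(x_r,r)\big)dr\Big)\prod_{s<\tau\le t}\lambda_{k(\tau)}(x_\tau,\tau),
$$
where $\tau$ runs over the trading times and $k(\tau)$ is the level of the trade. The usual change of intensity [1] gives $dP=M_{0,T}(X)\,dQ$.

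Clearly $M_{r,t}=M_{r,s}M_{s,t}$ for $r\le s\le t$. For a fixed path $x$, the exponential formula for Poisson processes shows that the product over $\tau$ has mean $\exp\int_s^t(a(x_r,r)-w)dr$. Hence
$$
\mathbb E\,M_{s,t}(x)=1.\tag{2}
$$
Let $N_t=\sum_kY_k(t)$, a Poisson process of rate $w$ under $Q$, and let $c_t=e^{wt}K^{N_t}\ge1$. Then
$$
0<M_{s,t}\le c_t/c_s,\qquad \mathbb E\,c_t^2=e^{wt(K^2+1)}.\tag{3}
$$

With $P_X$ denoting the law of the path of $X$, the unnormalized and normalized filters are
$$
\langle V_t,f\rangle=\int M_{0,t}(x)f(x_t)\,P_X(dx),\qquad \pi_t=V_t/\langle V_t,1\rangle.\tag{4}
$$
By Bayes' formula, $\pi_t$ is the $P$-conditional law of $X_t$ given the trades up to time $t$.

## 3 A Branching Particle System

We recall the system of [11]. It starts with $m_0=n$ particles, each of mass $u_0=1/n$. The starting configuration, the Brownian motions and the random numbers used for branching are independent of each other and of $(X,Y)$.

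Suppose that at time $j\delta$ there are $m_j$ particles, each of mass $u_j$.

**Step 1, Simulating.** Until time $(j+1)\delta$, the particles follow independent copies $X^i$ of the diffusion, started at their current positions.

**Step 2, Weighting.** For $j\delta\le t<(j+1)\delta$, the approximate filters are
$$
V^n_t=u_j\sum_{i=1}^{m_j}M_{j\delta,t}(X^i)\,\delta_{X^i_t},\qquad \pi^n_t=V^n_t/\langle V^n_t,1\rangle .
$$

**Step 3, Branching.** Let $M^i=M_{j\delta,(j+1)\delta}(X^i)$, and let $\bar M$ be the average of the $M^i$. At time $(j+1)\delta$, particle $i$ is replaced by $\xi^i$ particles at its position, each of mass $u_{j+1}=u_j\bar M$. The $\xi^i$ are conditionally independent roundings of $M^i/\bar M$.

Here a *rounding* of $r$ equals $\lfloor r\rfloor+1$ with probability $\{r\}=r-\lfloor r\rfloor$, and $\lfloor r\rfloor$ otherwise. Its mean is $r$ and its variance is $\{r\}(1-\{r\})$. In the notation of [11], $u_j=\eta^n_{j\delta}/n$.

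The ratios $M^i/\bar M$ have average one, so $1\le m_{j+1}\le2m_j$. By (3),
$$
u_j\le c_{j\delta}/n.\tag{5}
$$
Thus $0<\langle V^n_t,1\rangle\le2^{T/\delta}c_T$ on $[0,T]$, which provides the integrability needed below.

**Assumption 3** *There is a constant $K_0$ such that $\mathbb E\langle V^n_0-\pi_0,g\rangle^2\le K_0\|g\|^2n^{-1}$ for all bounded Borel $g$.*

This is just the assertion of Theorem 1 at time zero. Independent sampling from $\pi_0$ satisfies it with $K_0=1$. Arbitrary starting points are treated in Section 6.2.

**Theorem 1** *Suppose that Assumptions 1–3 hold, and let $K_1=(2+K_0)e^{wT(K^2+1)}$. For all $n\ge1$, $\delta>0$, $t\le T$ and bounded Borel $f$,*
$$
\mathbb E\,\big|\langle V^n_t,f\rangle-\langle V_t,f\rangle\big|^2\le K_1\|f\|^2n^{-1}.
$$

For the uniform results we use the distance of [11],
$$
d(\nu_1,\nu_2)=\sum_{k=1}^\infty2^{-k}\big(|\langle\nu_1-\nu_2,f_k\rangle|\wedge1\big),\qquad f_k\in C_b^2(\mathbb R).
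$$

**Assumption 4** *$A=\sum_k2^{-k}\big(\|f_k\|+T\|Lf_k\|\big)$ is finite.*

In [11], $\|Lf_k\|\le1$ is assumed and $\|f_k\|\le1$ is used in the proofs. In that case $A\le1+T$.

**Theorem 2** *Under Assumptions 1–4, for all $n\ge1$ and $\delta>0$,*
$$
\mathbb E\sup_{t\le T}d(V^n_t,V_t)^2\le4A^2K_1n^{-1}.
$$

**Theorem 3** *Under Assumptions 1–4, for all $n\ge1$ and $\delta>0$,*
$$
E^P\sup_{t\le T}d(\pi^n_t,\pi_t)\le4AK_1n^{-1/2}.
$$

From now on, $e_t=V^n_t-V_t$.

## 4 Convergence of $V^n_t$

We write the error as the final value of a martingale and bound the variance of each increment by a term of a telescoping sum. The following lemma compares the branching variance with the lost mass.

**Lemma 1** *Let $G^1,\dots,G^m\in(0,1]$ be numbers with average $\bar G$, and let $\xi^i$ be a rounding of $G^i/\bar G$. Then*
$$
\sum_i\operatorname{Var}(\bar G\xi^i)\le2\sum_i(1-G^i).
$$

### 4.1 Related Proofs for the Convergence of $V^n_t$

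**Proof:** (of Lemma 1) The number $\{r\}(1-\{r\})$ is at most the distance from $r$ to the nearest integer, hence at most $|r-1|$. Therefore
$$
\operatorname{Var}(\bar G\xi^i)\le\bar G\,|G^i-\bar G|\le(1-G^i)+(1-\bar G).
$$
Now sum over $i$. ■

**Proof:** (of Theorem 1) We may assume $\|f\|\le1$. Fix the whole path of $Y$, and let $\mathbb E_Y$ denote the expectation over the simulation. Let $0=s_0<\dots<s_J=t$ consist of $t$ and the multiples of $\delta$ below it. Define
$$
v_j=V^n_{s_j}/c_{s_j},\qquad G_j=M_{s_j,s_{j+1}}\,c_{s_j}/c_{s_{j+1}}\in(0,1].
$$
With $Y$ still fixed, define backwards
$$
\psi_J=f,\qquad\psi_j(x)=E\big[G_j(X)\,\psi_{j+1}(X_{s_{j+1}})\,\big|\,X_{s_j}=x\big],
$$
where $E$ averages over the diffusion only. Then $|\psi_j|\le1$. By (4) and the Markov property, $\langle\pi_0,\psi_0\rangle=\langle V_t,f\rangle/c_t$. Put
$$
Z_j=\langle v_j,\psi_j\rangle-\langle\pi_0,\psi_0\rangle,\qquad R_j=\langle v_j,\,2-\psi_j^2\rangle .
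$$
Thus
$$
Z_0=\langle e_0,\psi_0\rangle,\qquad Z_J=\langle e_t,f\rangle/c_t,\qquad R_0\le2,\qquad R_J\ge0.\tag{6}
$$

Fix $j<J$, and let $\mathbb E_j$ and $\operatorname{Var}_j$ be conditional on $Y$ and on the particle system up to and including time $s_j$. By (5), $v_j=u\sum_i\delta_{x^i}$ with $u\le1/n$. Write $G^i=G_j(X^i)$ and $h^i=\psi_{j+1}(X^i_{s_{j+1}})$, and let $\bar G$ be the average of the $G^i$. Then
$$
v_{j+1}=u\sum_iW^i\,\delta_{X^i_{s_{j+1}}},
$$
where $W^i=\bar G\xi^i$ if $s_{j+1}$ is a branching time, and $W^i=G^i$ otherwise. In the first case $\xi^i$ is a rounding of $M^i/\bar M=G^i/\bar G$.

In either case, given the paths $X^i$, the $W^i$ are independent with means $G^i$, and their variances add up to at most $2\sum_i(1-G^i)$ by Lemma 1. Since $(G^i)^2\le G^i$ and $|h^i|\le1$, it follows that
$$
\sum_i\mathbb E_j\big[(W^ih^i)^2\big]\le\sum_i\mathbb E_j\big[G^i(h^i)^2+2(1-G^i)\big].\tag{7}
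$$
The paths are themselves independent. Averaging first over the branching, we obtain for $i\ne l$
$$
\mathbb E_j[W^ih^i]=\mathbb E_j[G^ih^i]=\psi_j(x^i),\qquad
\mathbb E_j[W^ih^i\,W^lh^l]=\mathbb E_j[G^ih^i\,G^lh^l]=\psi_j(x^i)\psi_j(x^l).
$$
So $Z_{j+1}-Z_j=u\sum_i\big(W^ih^i-\psi_j(x^i)\big)$ is a sum of centered, uncorrelated terms, and $Z$ is a martingale. By $nu\le1$ and (7),
$$
\begin{aligned}
n\,\mathbb E_j\big[(Z_{j+1}-Z_j)^2\big]&\le u\sum_i\operatorname{Var}_j(W^ih^i)\\
&\le u\sum_i\Big(2-\psi_j(x^i)^2-\mathbb E_j\big[G^i\big(2-(h^i)^2\big)\big]\Big)\\
&=R_j-\mathbb E_jR_{j+1}.
\end{aligned}\tag{8}
$$

Martingale increments are orthogonal, so summing (8) and using (6) gives
$$
\mathbb E_Y\langle e_t,f\rangle^2\le c_t^2\Big(\mathbb E_Y\langle e_0,\psi_0\rangle^2+\frac2n\Big)\le\frac{(2+K_0)\,c_t^2}{n}.
$$
Assumption 3 applies here because $\psi_0$ is determined by $Y$, and the starting points are independent of $Y$. Finally, average over $Y$ and use (3). ■

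## 5 Convergence of $V^n$

Under $Q$, the observations and the branchings both average out, so the conditional mean of the error evolves by the semigroup of the signal. As a result, the whole error process is dominated by one martingale, whose final value is controlled by Theorem 1.

Let $\mathcal G_s$ be generated by $Y$ and the particle system up to and including time $s$. Put $e^*(f)=\sup_{t\le T}|\langle e_t,f\rangle|$.

**Lemma 2** *Under Assumptions 1–3, if $f\in C^2$ and both $f$ and $Lf$ are bounded, then*
$$
\|e^*(f)\|_2\le2\big(\|f\|+T\|Lf\|\big)\sqrt{K_1/n}.
$$

### 5.1 Related Proofs for the Convergence of $V^n$

**Proof:** (of Lemma 2) We first show that, for $s\le t$ and bounded Borel $g$,
$$
\mathbb E\big[\langle e_t,g\rangle\,\big|\,\mathcal G_s\big]=\langle e_s,S_{t-s}g\rangle.\tag{9}
$$
This holds for $V^n$ and $V$ separately. For $V^n$, the tower and semigroup properties reduce it to the case $j\delta\le s<t\le(j+1)\delta$. After averaging over the branching at $t$, if there is one, $\langle V^n_t,g\rangle$ becomes
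$$
u_j\sum_iM_{j\delta,s}(X^i)\,M_{s,t}(X^i)\,g(X^i_t).
$$
The increments of $Y$ on $(s,t]$ are independent of $\mathcal G_s$ and these paths. By (2), averaging over them replaces $M_{s,t}(X^i)$ by $1$. The Markov property then replaces $g(X^i_t)$ by $S_{t-s}g(X^i_s)$, which leaves $\langle V^n_s,S_{t-s}g\rangle$. For $V$, apply the last two steps to (4). This proves (9).

By (1), $f=S_{T-t}f-\int_t^TS_{r-t}Lf\,dr$. Integrating against $e_t$ and using (9), we get
$$
\langle e_t,f\rangle=\mathbb E\Big[\langle e_T,f\rangle-\int_t^T\langle e_r,Lf\rangle\,dr\,\Big|\,\mathcal G_t\Big].
$$
Hence $|\langle e_t,f\rangle|\le\mathbb E[\Xi\,|\,\mathcal G_t]$ almost surely, where
$$
\Xi=|\langle e_T,f\rangle|+\int_0^T|\langle e_r,Lf\rangle|\,dr .
$$
The map $t\mapsto\langle e_t,f\rangle$ is right-continuous, by the construction of $V^n$ and dominated convergence in (4). So $e^*(f)$ is a supremum over $T$ and the rational times, and Doob's $L^2$ inequality gives $\|e^*(f)\|_2\le2\|\Xi\|_2$. By Minkowski's inequality and Theorem 1, $\|\Xi\|_2\le(\|f\|+T\|Lf\|)\sqrt{K_1/n}$. ■

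**Proof:** (of Theorem 2) We have $\sup_{t\le T}d(V^n_t,V_t)\le\sum_k2^{-k}e^*(f_k)$. By Lemma 2, the $L^2$ norm of this sum is at most $2A\sqrt{K_1/n}$. ■

**Proof:** (of Theorem 3) The definitions of $\pi^n_t$ and $\pi_t$ give
$$
\langle V_t,1\rangle\,\langle\pi^n_t-\pi_t,f\rangle=\langle e_t,f\rangle-\langle\pi^n_t,f\rangle\langle e_t,1\rangle .
$$
By (3) and (4), $\langle V_T,1\rangle\le c_T\langle V_t,1\rangle$. Therefore $D=\sup_{t\le T}d(\pi^n_t,\pi_t)$ satisfies
$$
\langle V_T,1\rangle\,D\le c_T\sum_k2^{-k}\big(e^*(f_k)+\|f_k\|\,e^*(1)\big).
$$
By Lemma 2, the sum has $L^2$ norm at most $4A\sqrt{K_1/n}$.

The variable $D$ depends only on $Y$ and the simulation, and $X$ is independent of these under $Q$. Integrating out $X$ and applying the Cauchy–Schwarz inequality, we obtain
$$
E^PD=\mathbb E\big[M_{0,T}(X)D\big]=\mathbb E\big[\langle V_T,1\rangle D\big]\le4A\,\|c_T\|_2\sqrt{K_1/n}.
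$$
Since $\|c_T\|_2\le\sqrt{K_1}$ by (3), the theorem follows. ■

## 6 The Exact Rate and the Assumptions

The proofs of Theorems 1–3 are complete. This section compares the statements with those of [11].

### 6.1 A Lower Bound

Suppose that the starting points are sampled independently from $\pi_0$. By (9) with $s=0$ and Jensen's inequality,
$$
\mathbb E\langle e_t,f\rangle^2\ge\mathbb E\langle e_0,S_tf\rangle^2=n^{-1}\operatorname{Var}\big(S_tf(X_0)\big).
$$
So the order $n^{-1}$ in Theorem 1 is exact, uniformly in $\delta$, whenever $S_tf(X_0)$ is not almost surely constant.

### 6.2 The Starting Points and the Test Functions

Assumption 6 of [11] asks only that $V^n_0\to\pi_0$ weakly, which cannot give a rate. For example, let $\pi_0$ be uniform on $[0,1]$. Place $\lceil n^{3/4}\rceil$ particles at the point $2$, and spread the others evenly over $[0,1]$. Weak convergence holds, but $|\langle e_0,1_{[0,1]}\rangle|\ge n^{-1/4}$.

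Our theorems nevertheless describe arbitrary starting points. Let $\hat V$ be the exact filter (4) with prior $V^n_0$. Given the starting points, Assumption 3 holds for this prior with $K_0=0$, and our constants do not otherwise depend on the prior. Hence Theorems 1 and 2 and Lemma 2 hold with $\hat V$ in place of $V$, with no condition on the starting points.

By the triangle inequality, $V^n-V$ has the rate in Theorem 1 (for given $f$ and $t$), or the rate in Theorem 2, *if and only if* $\hat V-V$ has that rate. Likewise, the rate in Theorem 3 holds whenever $\hat V-V$ satisfies the bound of Lemma 2 up to a constant factor.

A condition on $\|f_k\|$ is also needed. Take $\mu=\sigma=0$, so that $L=0$, and let $f_k(x)=4^k\sin x$. Sample the starting points independently and uniformly on $[0,1]$. For $n=16^k$, the $k$th term of the distance gives
$$
d(V^n_0,V_0)\ge n^{-1/4}\big(\sqrt n\,|\langle e_0,\sin\rangle|\wedge1\big).
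$$
By the classical central limit theorem, the mean of the last factor has a positive limit. So the rates in Theorems 2 and 3 both fail.

### 6.3 The Central Limit Type Theorem

Theorem 5 of [11] asserts that $U^n=\sqrt n\,(V^n-V)$ converges to the solution $U$ of equation (36) of that paper. This is not correct in general.

Take $w=1$, $\lambda_1\equiv1$, $\mu=0$ and $\sigma=1$, with independent starting points that are uniform on $[0,1]$. All weights equal one, so the particles are $n$ independent Brownian motions. Both noise terms in that equation vanish. Since $L\cos=-\frac12\cos$, it gives $\langle U_t,\cos\rangle=e^{-t/2}\langle U_0,\cos\rangle$. However,
$$
\langle U^n_t,\cos\rangle-e^{-t/2}\langle U^n_0,\cos\rangle=\frac1{\sqrt n}\sum_{i=1}^n\big(\cos X^i_t-e^{-t/2}\cos X^i_0\big)
$$
has a nondegenerate normal limit for $t>0$. The step that fails is (35) of [11], which discards the fluctuation due to the motion of the particles. Since $\pi^n=V^n$ and $\pi=V$ here, the example also applies to Theorem 6 of [11].

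## 7 Conclusions

Under Assumptions 1–4, the branching particle filter of Xiong and Zeng converges at the rate $n^{-1/2}$, uniformly on finite time intervals and uniformly in the branching step. The reason is that bounded intensities allow the weights to be rescaled below one, after which the variances telescope.

Our constant grows exponentially in $T$. Bounds over an infinite horizon, unbounded intensities and a corrected central limit theorem are not addressed here.
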